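# THE PROTOTYPE CEILING: SHARP LIMITS ON CLASS-MEAN PROTECTION IN THE SMALL-STEP FLOW OF SYMMETRY-PROJECTED NEURAL COLLAPSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Symmetry-Projected Neural Collapse (SP-NC) protects class means with a penalty of weight $\alpha$, and its exact inner maximizer leaks at most $O(1/\alpha)$ onto them. We show that this protection does not carry over to inner ascent with a fixed step $\eta$. We study one generator acting on an affine layer with fixed inputs and full-batch statistics, in the limit of small outer steps and a vanishing Gaussian perturbation of the generator. We identify the limiting flow without assuming an eigengap or an initial alignment. For bias-free ReLU heads of any depth and inputs of finite Fisher ratio, the second eigenvalue of $\Sigma_P-\Sigma_W/\alpha$ has long-run average at most $1/(4\eta\alpha)+O(1/\lambda)$, where $\lambda$ is the outer weight. This ceiling is attained in a linear model with at least four classes, small within-class covariance proportional to the between-class covariance, and weak regularization. In that model, every sufficiently large $\alpha$ gives the same limiting geometry as no protection. From generic initialization at sufficient width, the class means also converge to an exact simplex equiangular tight frame, for arbitrary class frequencies. Finally, at equal mean step and large $\lambda$, the best fixed schedules of $S$ inner steps raise the model's ceiling by a factor approaching $S$, and none does better.

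## 1 INTRODUCTION

Neural Collapse (Papyan et al., 2020) includes the concentration of features at their class means (NC1) and the arrangement of those means as a simplex equiangular tight frame, or ETF (NC2). SP-NC (Anonymous, 2027), which we call the source, aims at a selective form of NC1. An inner player ascends over skew-symmetric generators to find directions of large within-class variance, and the network contracts those directions. A penalty of weight $\alpha$ is meant to keep the generators away from the class means, or prototypes.

For the exact inner maximizer this works. The source bounds prototype leakage by $O(1/\alpha)$, and by $O(1/\alpha^2)$ under a spectral gap. Its experiments use finite ascent and show the opposite trend. As $\alpha$ rises from 1 to 16, normalized leakage grows sixteenfold and class-mean energy falls from 24.38 to 1.59 (its Table 5).

We identify a mechanism that produces such a reversal. Inner ascent is a power iteration, so it selects the eigenvalue of largest *magnitude*. The prototype penalty creates negative eigenvalues proportional to the squared size of the prototypes. Once these dominate, ascent finds the *minimizer* of its objective, and the network contracts the prototypes. The source excludes this case by a dominance hypothesis (its Eq. 8). But cross-entropy (CE) enlarges the prototypes, so training itself can exhaust that hypothesis. We determine what happens next.

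All results concern the small-step flow of Section 3.2. The contributions are **(i) a gap-free description of the coupled dynamics**, valid on both sides of the dominance threshold; **(ii) a ceiling on class separation** for homogeneous heads of any depth; **(iii) a solvable linear model** in which the ceiling is attained, protection vanishes at finite $\alpha$, and NC2 holds exactly; and **(iv) the optimal gain from fixed step schedules** in that model. Proofs are in Appendix A.

## 2 RELATED WORK

The closest results are Proposition 2, Corollary 2 and Theorem 2 of the source. We use its reduction of ascent to power iteration. Its tracking theorem needs an eigengap, dominance and a nearby starting point. Its outer analysis holds the prototypes fixed, and it makes no NC2 claim.

For ordinary gradient descent, curvature often rises to the stability threshold and stays there (Cohen et al., 2021). Damian et al. (2023) explain this as an implicit constraint, and Cohen et al. (2025) model it by time-averaged flows. We borrow that viewpoint. Here the unstable iteration belongs to the inner player, so the effect persists as the network's learning rate tends to zero.

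Hardt & Price (2014) analyze noisy power iteration under a gap, and Garber (2019) treats adversarially perturbed streams with a gap and a warm start. On arbitrary streams Oja's method can have linear regret (arXiv:2612.14446). Our argument uses slow drift and random perturbation. The passage to a differential inclusion is in the spirit of Benaïm et al. (2005).

CE with weight decay generally loses NC2 under class imbalance (Fang et al., 2021; Thrampoulidis et al., 2022). Symmetric geometry can be restored by fixing an ETF classifier (Yang et al., 2022) or by a contrastive loss on nonnegative features (Kini et al., 2024). Theorem 3 keeps CE and a trained classifier. Its optimality certificate is of the type used by Burer & Monteiro (2003) and Zhu et al. (2021). The idea that a nondegenerate initialization forces a convergent flow to be optimal appears in Chizat & Bach (2018). The extremal schedules in Theorem 4 are the classical damped Chebyshev schedules (van der Houwen & Sommeijer, 1980).

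## 3 METHOD AND THEORY

### 3.1 Setup and objectives

Fix finitely many inputs $x_i$ with labels in $\{1,\dots,C\}$. SP-NC acts on $h_i=Wx_i\in\mathbb R^d$, where $d\ge C+2$. A constant input coordinate can supply a bias. Let $m_c$ be the input class means and $A$ the input within-class covariance. Put $B=\frac1C\sum_c m_cm_c^\top$, and let $B_0$ be its centered version. Then

$$\Sigma_W=WAW^\top,\qquad \Sigma_P=WBW^\top,\qquad \Sigma_B=WB_0W^\top,\qquad S_\alpha=\Sigma_W-\alpha\Sigma_P .$$

Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $S_\alpha$. Since $\dim\ker\Sigma_P\ge2$, we have $s_2\ge0$. On skew matrices, the self-adjoint map $\mathcal S(L)=\frac12(S_\alpha L+LS_\alpha)$ has eigenvalues $\frac12(s_a+s_b)$ for $a<b$. Its extreme eigenvalues are $\Phi^+$ and $-\Phi^-$, where

$$\Phi^+=\tfrac12(s_1+s_2),\qquad \Phi^-=-\tfrac12(s_{d-1}+s_d).$$

We use one generator, as in the source's headline experiments. By its Theorem 2(i), an ascent step of size $\eta$ applies $I+8\eta\mathcal S$ and renormalizes. Thus $S$ steps of sizes $\eta_1,\dots,\eta_S>0$ apply $p(\mathcal S)$, where

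$$p(t)=\prod_{i=1}^S(1+8\eta_it).$$

Except in Theorems 1 and 4, all $\eta_i$ equal $\eta$.

### 3.2 Online alternating algorithm and its flow

With outer step $\tau$ and SP weight $\lambda>0$, we study

$$L_{k+1}=\frac{p(\mathcal S_k)(L_k+\varepsilon Z_k)}{\|p(\mathcal S_k)(L_k+\varepsilon Z_k)\|_F},\qquad
W_{k+1}=W_k-\tau\big(G_k+\lambda L_{k+1}^\top L_{k+1}W_kA\big).\tag{1}$$

Here $\|L_0\|_F=1$, and each $Z_k$ is a standard Gaussian skew matrix independent of the past. The task gradient $G_k$ may depend arbitrarily on the history. At $\varepsilon=0$, this is the source's Algorithm 1 with full-batch gradient descent.

Put $\mathcal B(W)=p(\mathcal S)/\|p(\mathcal S)\|_{\rm op}$. The operators that power iteration can select form the set

$$\mathcal D(W)=\operatorname{conv}\{L^\top L:\ L^\top=-L,\ \|L\|_F=\|\mathcal B(W)L\|_F=1\}.$$

**Theorem 1 (Gap-free limit).** *Fix $T$, $W_0$ and $p$. Suppose $\|G_k\|_F\le M$ for $k\tau\le T$, with $M$ independent of $\tau$. Let $\tau,\varepsilon\to0$ with $\tau\log^2(1/\varepsilon)/\varepsilon\to0$. Then the defect*

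$$\tau\sum_{k\tau\le T}\big(1-\|\mathcal B(W_k)L_{k+1}\|_F\big)$$

*tends to zero in probability. Every sequence of runs with vanishing defect has a subsequence converging uniformly on $[0,T]$ to a solution of*

$$\dot W=-G(t)-\lambda\Delta(t)WA,\qquad \Delta(t)\in\mathcal D(W(t))\ \text{ for a.e. }t,\tag{2}$$

*where $G$ is the weak limit of the task gradients.*

We call (2) the *small-step flow*. The number of inner steps stays fixed in this limit and may be one. The choice $\varepsilon=\sqrt\tau$ is admissible.

For constant steps, the flow is governed by the sign of

$$\Gamma=\Phi^--\Phi^+-\frac1{4\eta}.$$

If $\Gamma<0$, then $\Delta$ maximizes the inner objective $\operatorname{Tr}(\Delta S_\alpha)$. If $\Gamma>0$, it minimizes that objective (Lemma 1).

### 3.3 Separation upper bound

Define the *excess separation* as the second largest eigenvalue

$$\mathcal E=\lambda_2\big(\Sigma_P-\Sigma_W/\alpha\big).$$

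We use the second eigenvalue because a bias can make the first arbitrarily large.

Suppose the loss is CE and the layers after $W$ form a bias-free ReLU or linear network. Write $z$ for the logits and $\hat p$ for their softmax. By Euler's identity, $-\langle G,W\rangle$ is the average of

$$z_y-\sum_c\hat p_cz_c=\log\hat p_y-\sum_c\hat p_c\log\hat p_c .$$

Therefore

$$-\langle G,W\rangle\le\log C.\tag{3}$$

Weight decay preserves (3), and so does the limit in Theorem 1. The same inequality holds for each later layer. Consequently, when the head is trained by gradient descent with step $\tau$, induction shows that the squared parameter norm grows by $O(\tau)$ per step on $[0,T]$. This verifies the boundedness hypothesis of Theorem 1.

**Theorem 2 (Prototype ceiling).** *Let $\alpha>0$, and assume the finite Fisher ratio condition $B_0\preceq\beta A$. Every solution of (2) satisfying (3) obeys*

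$$\frac1T\int_0^T\Big(\mathcal E(t)-\frac1{4\eta\alpha}\Big)_+dt\ \le\ \frac{2\beta}{\lambda}\Big(\log C+\frac{\|W_0\|_F^2}{2T}\Big).\tag{4}$$

The right side does not depend on $\alpha$, $\eta$, $S$ or the depth of the head. A stronger prototype penalty therefore lowers the ceiling, and more inner steps of the same size do not raise it.

### 3.4 Sharpness, loss of protection, and NC2

In the *matched-covariance model*, the inputs lie in $\mathbb R^r$ with $r=C-1$. Their class means sum to zero and span $\mathbb R^r$, and

$$A=\nu B,\qquad \nu>0.$$

The geometry of the means and the class frequencies $\pi_c>0$ are otherwise arbitrary. For example, each class may consist of copies of the points $m_c\pm\sqrt{r\nu}\,B^{1/2}e_j$, $j\le r$. The logits are $VWx$. The head $V$ is trained jointly with $W$ by gradient flow, with weight decay $\gamma>0$. There is no weight decay on $W$.

For $\alpha>\nu$, we have $S_\alpha=-(\alpha-\nu)\Sigma_P$. Every exact inner maximizer then has **zero** leakage at every $W$. Any action on the prototypes is due to finite ascent.

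Write $\mathrm{CE}(\Theta)$ for the loss of the logits $\Theta B^{-1/2}x$, and put

$$\ell(g)=\min_\Theta\Big[\mathrm{CE}(\Theta)+\frac{\gamma}{2g}\|\Theta\|_F^2\Big],\qquad \ell(0)=\log C.$$

Let $g_0$ minimize $\ell(g)+\lambda\nu g/2$ over $g\ge0$. It does not depend on $\alpha$ or $\eta$. Let $U=WB^{1/2}$, and let $\phi$ be the mean of the two largest eigenvalues of $\Sigma_P=UU^\top$. Set

$$\phi_*=\begin{cases}\dfrac1{4\eta(\alpha-\nu)},&\alpha>\nu,\\[4pt]0,&\alpha<\nu,\end{cases}
\qquad F=\mathrm{CE}(VU)+\frac\gamma2\|V\|_F^2+\frac{\lambda\nu}2(\phi-\phi_*)_+ .$$

**Theorem 3 (Exact limit).** *For every $C\ge4$ there is $\delta_C>0$ with the following property. Take a matched-covariance dataset with $\|B^{-1/2}(x_i-m_{y_i})\|\le\delta_C$ for all $i$. There is $c>0$, depending only on the dataset, such that the conclusions below hold whenever*

- *$[W_0,V_0^\top]$ has full column rank, which is generic for $d\ge2C-1$; and*
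- *either $\lambda,\gamma\le c$, or $\lambda\gamma\le c$ and the initial value of $F$ is below $\pi_{\min}\log2$.*

*For every $\eta>0$ and every $\alpha\ge0$ with $\alpha\ne\nu$, the small-step flow converges. Moreover:*

*(i) (NC2.) The prototypes $\mu_a=Wm_a$ converge to a simplex ETF:*

$$\big(\langle\mu_a,\mu_b\rangle\big)_{a,b}\longrightarrow g_*\,(CI-\mathbf 1\mathbf 1^\top),\qquad g_*=\max\{g_0,\phi_*\}.\tag{5}$$

*(ii) (Sharpness.) Put $\alpha_*=\nu+1/(4\eta g_0)$. If $\nu<\alpha\le\alpha_*$, then $\Gamma\to0$ and $\mathcal E\to1/(4\eta\alpha)$.*

*(iii) (Leakage.) The trace of $\Delta$ on the prototype span tends to $\theta_*=\ell'(g_*)/\ell'(g_0)\in(0,1]$, and the leakage $\operatorname{Tr}(\Delta\Sigma_P)$ tends to $\theta_*g_*$. The share $\theta_*$ is strictly increasing in $\alpha$ on $(\nu,\alpha_*]$. For all $\alpha\ge\alpha_*$, we have $\theta_*=1$ and $g_*=g_0$, exactly as for $\alpha=0$.*

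Limits involving $\Delta(t)$ are taken outside a null set of times.

Part (ii), with $\eta$ small, shows that the constant $1/4$ in (4) cannot be lowered. Reducing $\eta$ does not keep the inner loop a fixed distance from its threshold, because the prototypes grow until they reach it. Part (iii) rules out any bound on long-run leakage that vanishes as $\alpha\to\infty$ at fixed $\eta$.

The source notes that its prototype penalty does not prescribe angles between class means. In this model the instability does prescribe them. The inner player contracts the largest prototype directions while CE expands the others, until all are equal.

### 3.5 Optimal inner schedules

The slope $p'(0)=8S\bar\eta$, where $\bar\eta$ is the mean step, measures how quickly one inner loop amplifies a weak nuisance plane. We compare schedules at equal slope. Define

$$\Lambda_p=\sup\{\Lambda:\ |p|\le1\text{ on }[-\Lambda,0]\}.$$

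Constant steps give $\Lambda_p=1/(4\bar\eta)$.

**Theorem 4 (The best gain is a factor $S$).**

*(i) Every schedule has $\Lambda_p\le S/(4\bar\eta)$. In the matched-covariance model, fix the schedule, $\alpha>\nu$, $\gamma$, and an initial point with $\Phi^-\le\Lambda_p$. As $\lambda\to\infty$, every solution satisfies*

$$\sup_{t\ge0}\mathcal E(t)\le\frac{\Lambda_p}{\alpha}+O(1/\lambda).$$

*(ii) There are schedules with mean step $\bar\eta$ and $\Lambda_p$ arbitrarily close to $S/(4\bar\eta)$ for which Theorems 2 and 3 hold with $1/(4\eta)$ replaced by $\Lambda_p$.*

## 4 COMPARISON WITH REPORTED RESULTS

We ran no experiments. The source uses $\eta=0.015$ and $C=10$ on Colored MNIST. If within-class scatter is neglected, $\Gamma\le0$ implies $\operatorname{Tr}\Sigma_B\le9/(4\eta\alpha)$. Table 1 compares this number with the reported class-mean energy at the SP site.

| Inner solver | $\alpha$ | $9/(4\eta\alpha)$ | Class-mean energy | Normalized leakage |
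|---|---|---|---|---|
| Finite ascent | 0 | – | 0.221 | 0.036 |
| Finite ascent | 1 | 150 | 24.38 | 0.007 |
| Finite ascent | 4 | 37.5 | 12.07 | 0.020 |
| Finite ascent | 16 | 9.4 | 1.59 | 0.115 |
| Exact maximizer | 4 | (37.5) | 65.78 | – |

Table 1: Measurements from Tables 4 and 5 of the source. The exact maximizer takes no ascent steps and is not subject to the threshold.

Every finite-ascent run with $\alpha>0$ lies below the threshold, while the exact maximizer lies above it. The energy is small at $\alpha=0$, rises, and then falls, as in (5). It also barely changes over $S=5,10,15$ (13.06, 12.31, 12.07). This agreement is qualitative. The reported runs use Adam and minibatches, and the spectra needed to evaluate $\Gamma$ are not given.

## 5 SCOPE: DYNAMICS, REMEDIES, AND NC2

### 5.1 Dynamics

Theorem 1 uses the Gaussian perturbation to prove that the defect vanishes. We do not claim this for $\varepsilon=0$, for minibatch noise, or for adaptive optimizers. Theorem 2 bounds feature geometry and does not bound accuracy.

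### 5.2 Remedies

Theorem 4 concerns schedules fixed in advance. Choosing $\eta\le1/(8\|S_\alpha\|_{\rm op})$ at each update makes the iteration positive semidefinite and removes the reversal. Monitoring $\Gamma$ would show directly whether a given run is affected.

### 5.3 NC2 scope

Theorem 3 gives NC2 at the SP site with a linear head. Its proof needs $A=\nu B$, which makes the dynamics a subgradient flow. The model has no nuisance outside the prototype span. We claim neither convergence nor NC2 for general covariances.

## 6 CONCLUSION

In the small-step flow, the prototype penalty and the inner step together impose a ceiling of $1/(4\eta\alpha)$ on long-run excess separation, up to $O(1/\lambda)$. The matched-covariance model attains this ceiling and loses all protection at a finite $\alpha$. The vanishing-leakage guarantees for the exact maximizer therefore cannot extend to this flow. In the same model, the resulting contraction of the class means produces exact NC2.

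## A PROOFS

### A.1 Conventions and preliminary lemmas

Unmarked norms are Euclidean or Frobenius. Let

$$\mathcal F_d=\{\Delta\in\mathbb R^{d\times d}:\ 0\preceq\Delta\preceq\tfrac12I,\ \operatorname{Tr}\Delta=1\}.$$

This set is the convex hull of the rank-two orthogonal projectors divided by two. It contains $L^\top L$ for every unit skew $L$, because the nonzero singular values of $L$ occur in pairs. For symmetric $M$, Ky Fan's principle gives

$$\max_{\Delta\in\mathcal F_d}\operatorname{Tr}(\Delta M)=\tfrac12\big(\lambda_1(M)+\lambda_2(M)\big).$$

Every maximizer commutes with $M$ and is supported on the eigenspaces with eigenvalue at least $\lambda_2(M)$.

Call a schedule *symmetric of width $\Lambda$* if $|p(-\Lambda-t)|=|p(t)|$ for all $t$ and $|p|<1$ on $(-\Lambda,0)$. Constant steps are symmetric of width $1/(4\eta)$. We prove Theorems 2 and 3 for all symmetric schedules, with $\Lambda$ in place of $1/(4\eta)$.

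Let $E^+$ and $E^-$ be the sums of the eigenspaces of $S_\alpha$ with eigenvalue at least $s_2$ and at most $s_{d-1}$, respectively.

**Lemma 1 (Selected operators).** *Let the schedule be symmetric, and suppose $\Gamma\ne0$ or $s_{d-1}<0$. Every $\Delta\in\mathcal D(W)$ has the form $(1-\theta)\Delta^++\theta\Delta^-$ with $\theta\in[0,1]$. Here $\Delta^\pm\in\mathcal F_d$ is supported on $E^\pm$ and $\operatorname{Tr}(\Delta^\pm S_\alpha)=\pm\Phi^\pm$. We have $\theta=0$ if $\Gamma<0$ and $\theta=1$ if $\Gamma>0$.*

*Proof.* The polynomial $p$ is strictly increasing on $[0,\infty)$, and $p(\Phi^+)\ge1$. By symmetry, $|p|$ is maximized over the spectrum of $\mathcal S$ only at $\Phi^+$ if $\Gamma<0$, only at $-\Phi^-$ if $\Gamma>0$, and exactly at these two points if $\Gamma=0$. A selected generator is therefore a sum $L_++L_-$ of vectors in the corresponding eigenspaces.

If $w_a$ are eigenvectors of $S_\alpha$, the matrices $w_aw_b^\top-w_bw_a^\top$ form an eigenbasis of $\mathcal S$. Hence $L_\pm$ is supported on $E^\pm$. If $\Gamma\ne0$, one summand vanishes. If $s_{d-1}<0\le s_2$, the supports are orthogonal. In both cases $L^\top L=L_+^\top L_++L_-^\top L_-$, which has the stated form with $\theta=\|L_-\|^2$. Convex combinations preserve this form. □

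**Lemma 2 (Persistence of growth).** *Let $H_*$ be a symmetric $n\times n$ matrix with largest eigenvalue $a>0$. Let $H(t)$ be bounded and measurable, with $\|H(t)-H_*\|_{\rm op}\le a/(2n)$ for almost every $t\ge t_0$. Then $\dot y=H(t)y$ has an unbounded solution.*

*Proof.* The eigenvalues of $H_*$ cut $[0,a]$ into at most $n$ intervals. The midpoint $b>0$ of a longest one is at distance at least $a/(2n)$ from the spectrum. Put $J=\operatorname{sign}(H_*-bI)$ and $\psi=y^\top Jy$. For almost every $t\ge t_0$,

$$\dot\psi=2b\psi+2y^\top|H_*-bI|y+2y^\top J(H-H_*)y\ \ge\ 2b\psi .$$

Taking $y(t_0)$ to be a top eigenvector gives $\psi(t_0)>0$, so $\psi\to\infty$. □

### A.2 Proof of Theorem 1

*Step 1 (drift).* Since $\|W_{k+1}\|\le(1+\tau\lambda\|A\|_{\rm op})\|W_k\|+\tau M$, the iterates are bounded on $[0,T]$ and move by $O(\tau)$ per step. Also $\|p(\mathcal S)\|_{\rm op}\ge p(\Phi^+)\ge1$. Thus $\mathcal B_k=\mathcal B(W_k)$ satisfies $\|\mathcal B_{k+1}-\mathcal B_k\|_{\rm op}\le M'\tau$ for a constant $M'$.

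*Step 2 (near-monotonicity).* Put $Y_j=L_j+\varepsilon Z_j$ and $\rho_j=\|\mathcal B_jY_j\|$, which is almost surely positive. Self-adjointness gives $\rho_j=\langle Y_j,\mathcal B_jL_{j+1}\rangle$. By Cauchy–Schwarz and $\rho_j\le\|Y_j\|$,

$$\|\mathcal B_jL_{j+1}\|\ge\rho_j/\|Y_j\|\ge\rho_j-\varepsilon\|Z_j\|.\tag{6}$$

Consequently,

$$\rho_{j+1}\ge\rho_j-M'\tau-\varepsilon(\|Z_j\|+\|Z_{j+1}\|).$$

Fix $\zeta\in(0,\frac12)$ and a window $k\le j\le k+n$, where $n=\lceil\log^2(1/\varepsilon)\rceil$. For small $\tau$ we have $2nM'\tau\le\varepsilon$. By Markov's inequality, with probability $1-o(1)$ uniformly in $k$,

$$nM'\tau+2\varepsilon\sum_{j=k}^{k+n}\|Z_j\|\le\zeta .$$

On this event, all $\|Y_j\|\le2$, and $\rho_{k+n}\le1-2\zeta$ implies $\rho_j\le1-\zeta$ throughout the window.

*Step 3 (escape).* Choose measurably a unit eigenvector $E$ of $\mathcal B_k$ with eigenvalue $\pm1$. Put

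$$a_j=|\langle E,L_j\rangle|,\qquad z_j=\operatorname{sign}(\langle E,L_j\rangle)\,\langle E,Z_j\rangle,$$

with $\operatorname{sign}(0)=1$. For $j\ge k$, both $E$ and the sign are determined before $Z_j$ is drawn. Hence the $z_j$ are independent standard Gaussians.

On the event of Step 2, if $\rho_{k+n}\le1-2\zeta$, then throughout the window

$$(1-\zeta)a_{j+1}\ge\rho_ja_{j+1}=|\langle\mathcal B_jE,Y_j\rangle|\ge a_j+\varepsilon(z_j-1).$$

Let $b=\lceil\zeta^{-1}\log(1/\varepsilon)\rceil$, so that $(1-\zeta)^b\le\varepsilon$. Telescoping over a block of length $b$ starting at $i$, and using $0\le a_j\le1$, gives

$$\sum_{j=0}^{b-1}(1-\zeta)^j(z_{i+j}-1)\le1.$$

The left side is Gaussian with mean at least $-1/\zeta$ and variance at least one. It exceeds one with probability bounded below in terms of $\zeta$ alone. The window contains $\lfloor n/b\rfloor\to\infty$ disjoint blocks, whose sums are independent. Thus $\Pr(\rho_{k+n}\le1-2\zeta)\to0$ uniformly in $k$.

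Each summand of the defect lies in $[0,1]$, and the first $n$ steps contribute at most $n\tau\to0$. Since $\zeta$ is arbitrary, (6) shows that the expected defect tends to zero.

*Step 4 (limit).* Take runs with vanishing defect. Along a subsequence, the interpolated $W$ converges uniformly, while $G$ and $\Delta=L^\top L$ converge weak-$*$ in $L^\infty$. The limit satisfies the differential equation in (2).

For symmetric $H$ and an integer $j\ge1$, define the continuous function

$$\psi_{H,j}(W)=\max_{L^\top=-L,\ \|L\|=1}\Big[\operatorname{Tr}(HL^\top L)-j\big(1-\|\mathcal B(W)L\|\big)\Big].$$

Apply the defining inequality to the iterates, integrate over any time interval, and pass to the limit. This gives $\operatorname{Tr}(H\Delta(t))\le\psi_{H,j}(W(t))$ almost everywhere. By compactness of the sphere, $\psi_{H,j}(W)$ decreases to $\max_{\Delta\in\mathcal D(W)}\operatorname{Tr}(H\Delta)$ as $j\to\infty$. Letting $H$ range over a countable dense set proves $\Delta(t)\in\mathcal D(W(t))$ almost everywhere. □

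### A.3 Proof of Theorem 2

Put $q=\operatorname{Tr}(\Delta\Sigma_W)$. We first prove

$$(\mathcal E-\Lambda/\alpha)_+\le2\beta q.\tag{7}$$

We may assume $\mathcal E>0$. Then $s_{d-1}=-\alpha\mathcal E<0$, so Lemma 1 applies. Write $q^\pm=\operatorname{Tr}(\Delta^\pm\Sigma_W)$.

Let $\bar\mu$ be the average prototype, so that $\Sigma_P=\Sigma_B+\bar\mu\bar\mu^\top$. Every plane in $E^-$ contains a unit vector $v\perp\bar\mu$. For this vector,

$$0<\mathcal E\le v^\top(\Sigma_B-\Sigma_W/\alpha)v\le(\beta-1/\alpha)\,v^\top\Sigma_Wv .$$

Thus $1/\alpha<\beta$, and $\mathcal E\le\beta\operatorname{Tr}(\Pi\Sigma_W)$ for the projector $\Pi$ onto any such plane. Since $\Delta^-$ is a convex combination of the matrices $\Pi/2$, we obtain $\mathcal E\le2\beta q^-$.

If $\theta<1$, then $\Gamma\le0$, and so

$$\alpha\mathcal E\le\Phi^-\le\Lambda+\Phi^+\le\Lambda+q^+.$$

Hence $\mathcal E-\Lambda/\alpha\le\beta q^+$. Averaging the two bounds with weights $\theta$ and $1-\theta$ proves (7).

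By (2) and (3), $\frac12\frac d{dt}\|W\|^2\le\log C-\lambda q$. Therefore $\lambda\int_0^Tq\,dt\le T\log C+\frac12\|W_0\|^2$. Together with (7), this is (4). □

### A.4 Proof of Theorem 3

Let $\Theta(g)$ be the minimizer defining $\ell(g)$. Let $M_0$ be the matrix with rows $\tilde m_a=B^{-1/2}m_a$. Since $M_0^\top M_0=CI$ and $M_0^\top\mathbf 1=0$,

$$M_0M_0^\top=CI-\mathbf 1\mathbf 1^\top.\tag{8}$$

The *margin* of $\Theta$ is the least difference, over the data, between the correct logit and another logit. By (8), $\Theta_0=M_0/C$ has margin at least $1-\sqrt{2/C}\,\delta_C$. We take $\delta_C$ small enough that this is at least $\frac12$.

**Lemma 3.** *The function $\ell$ is strictly decreasing and strictly convex. If $\delta_C$ is small enough and $\lambda\gamma$ is below a constant depending on the data, then $g_0>0$ and, for all $g\ge g_0$,*

$$0\prec\frac{\Theta(g)^\top\Theta(g)}{\|\Theta(g)\|^2}\prec\tfrac12I.\tag{9}$$

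*Proof.* Separability gives $\Theta(g)\ne0$, so

$$\ell'(g)=-\frac{\gamma\|\Theta(g)\|^2}{2g^2}<0.$$

Joint convexity of $\|\Theta\|^2/g$ makes $\ell$ convex. It is analytic on $(0,\infty)$ by the implicit function theorem, and it is bounded and nonconstant. It is therefore affine on no interval, which proves strict convexity.

In the variable $u=g/\gamma$, the function $\ell$ does not depend on $\gamma$, and the added linear term is $\lambda\gamma\nu u/2$. Hence $g_0/\gamma\to\infty$ as $\lambda\gamma\to0$. It suffices to prove (9) for large $g/\gamma$.

We use the standard maximum-margin argument (Rosset et al., 2003). As $g/\gamma\to\infty$, we have $\mathrm{CE}(\Theta(g))\to0$ and $\|\Theta(g)\|\to\infty$. The matrix $\Theta(g)$ minimizes CE among matrices of its norm. For nonnegative margins, $-\log\mathrm{CE}$ differs from the margin by a bounded amount. Thus the direction of $\Theta(g)$ tends to that of $\hat\Theta$, the unique least-norm matrix with margin at least one.

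Averaging the margin constraints within each class, and using $\sum_a\tilde m_a=0$, gives

$$\langle\hat\Theta,M_0\rangle=\frac1C\sum_{a,b}\langle\hat\Theta_a-\hat\Theta_b,\tilde m_a\rangle\ge r,$$

where subscripts denote rows. This says $\langle\hat\Theta,\Theta_0\rangle\ge\|\Theta_0\|^2$. Comparing $\hat\Theta$ with a feasible multiple of $\Theta_0$, we get

$$\|\hat\Theta-\Theta_0\|^2\le\|\hat\Theta\|^2-\|\Theta_0\|^2\le\Big[(1-\sqrt{2/C}\,\delta_C)^{-2}-1\Big]\|\Theta_0\|^2.$$

Finally, $\Theta_0^\top\Theta_0/\|\Theta_0\|^2=I/r$ with $r\ge3$, and (9) is an open condition. □

*Proof of Theorem 3.* Take $c\le1$ small enough for Lemma 3 to apply in both cases.

*Step 1 (form of the flow).* Suppose $W$ has full column rank. Let $\theta$ be the trace of $\Delta$ on $\operatorname{range}W$, which is the prototype span.

If $\alpha>\nu$, Lemma 1 applies with $E^+=(\operatorname{range}W)^\perp$ and $\Gamma=(\alpha-\nu)(\phi-\phi_*)$. If $\alpha<\nu$, then $\Gamma<0$ and $\Delta$ maximizes $\operatorname{Tr}(\Delta UU^\top)$. In both cases,

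$$\Delta U=\theta\Delta'U,\qquad \theta(\phi-\phi_*)=(\phi-\phi_*)_+,\qquad \theta\in[0,1],\tag{10}$$

where $\Delta'$ maximizes $\operatorname{Tr}(\Delta'UU^\top)$ over $\mathcal F_d$. The function $\phi$ is convex in $W$, being a maximum of positive semidefinite quadratic forms. By (10), $\lambda\Delta WA$ is a subgradient of $\frac{\lambda\nu}2(\phi-\phi_*)_+$. Hence $X=[W,V^\top]$ satisfies $\dot X\in-\partial F(X)$.

Write the polar decomposition $U=O(U^\top U)^{1/2}$ and put $\tilde\Delta=O^\top\Delta'O$. This matrix maximizes $\operatorname{Tr}(\tilde\Delta U^\top U)$ over $\mathcal F_r$. It therefore commutes with $U^\top U$, and $\Delta'U=U\tilde\Delta$. Define

$$D=\lambda\nu\theta\tilde\Delta,\quad R=\nabla\mathrm{CE}(VU),\quad
Q=\begin{pmatrix}D&R^\top\\R&\gamma I\end{pmatrix},\quad
P=\begin{pmatrix}B^{1/2}&0\\0&I\end{pmatrix}.$$

The flow is $\dot W=-(UD+V^\top R)B^{1/2}$ and $\dot V=-RU^\top-\gamma V$. Equivalently,

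$$\dot X=XH,\qquad H=-PQP.\tag{11}$$

The matrix $H$ is symmetric and bounded. A linear differential equation cannot reduce rank in finite time. Thus $X$, and hence $W$, has full column rank at all finite times, and the preceding identities hold throughout.

*Step 2 (convergence).* We use the following result of Bolte et al. (2007). If a real-valued function on Euclidean space is subanalytic, bounded below, and locally the sum of a convex and a smooth function, then its bounded subgradient trajectories have finite length and converge.

Our $F$ is an analytic function plus a convex semialgebraic one. It is coercive and nonincreasing along the flow. Hence $X(t)\to X_\infty$ and $\int_0^\infty\|\dot X\|\,dt<\infty$.

On a ball containing the trajectory, $F+\frac\omega2\|X\|^2$ is convex for some $\omega>0$. Two solutions in that ball therefore separate at exponential rate at most $\omega$. Comparing $X$ with its time shifts gives, almost everywhere,

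$$\|\dot X(t)\|\le e^\omega\int_{t-1}^t\|\dot X(s)\|\,ds\longrightarrow0.$$

By (11), the rows of $X$ are bounded solutions of $\dot y=Hy$, and they span the solution space. Thus **every solution of $\dot y=Hy$ is bounded**.

*Step 3 (the limit has rank at least two).* Suppose $\operatorname{rank}U_\infty\le1$. All limiting logit vectors are then multiples of one vector, so at most two classes can ever have the strictly largest logit. Some class has $\hat p_y\le\frac12$ on all its examples. This gives $F(X_\infty)\ge\pi_{\min}\log2$, which is impossible under the second alternative in the theorem.

Under the first alternative, the margin of $\Theta_0$ gives

$$-\langle R_\infty,\Theta_0\rangle\ge\tfrac12\,\mathbb E(1-\hat p_y)\ge\pi_{\min}/4,$$

where $\mathbb E$ is the average over the data. Hence $\|R_\infty B^{1/2}\|_{\rm op}$ is bounded below by a positive constant depending only on the data. This norm is the largest eigenvalue of

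$$H_*=-P\begin{pmatrix}0&R_\infty^\top\\R_\infty&0\end{pmatrix}P.$$

Moreover, $\|H(t)-H_*\|_{\rm op}\le\max\{\lambda\nu\|B\|_{\rm op},\gamma\}+o(1)$. For small $c$, Lemma 2 contradicts Step 2.

*Step 4 (the limit is a global minimizer).* Let $g_2(t)$ be the second eigenvalue of $U^\top U$. By Step 3 it has a positive limit. The support property of Ky Fan maximizers gives $\tilde\Delta\preceq U^\top U/(2g_2)$. Therefore $Dv\to0$ for every $v\in\ker U_\infty$.

Also, $UD=-\dot WB^{-1/2}-V^\top R$ converges. Since $D$ is bounded and symmetric, $DU_\infty^\top$ converges. Together these facts show that $D\to D_\infty$.

Thus $H$ converges, and Lemma 2 with Step 2 gives $Q_\infty\succeq0$. From $\dot X\to0$ we also get $[U_\infty,V_\infty^\top]Q_\infty=0$.

Now take any $\Theta$, put $R=\nabla\mathrm{CE}(\Theta)$, and take any $D=\lambda\nu\theta\tilde\Delta$ with $\theta\in[0,1]$ and $\tilde\Delta\in\mathcal F_r$. Every competitor $(U',V')$, with top-two mean $\phi'$, satisfies

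$$(\phi'-\phi_*)_+\ge\theta(\phi'-\phi_*)\ge\theta\big(\operatorname{Tr}(\tilde\Delta U'^\top U')-\phi_*\big).\tag{12}$$

Combining this with convexity of CE yields

$$F(U',V')\ge\mathrm{CE}(\Theta)-\langle R,\Theta\rangle-\tfrac{\phi_*}2\operatorname{Tr}D+\tfrac12\operatorname{Tr}\big([U',V'^\top]\,Q\,[U',V'^\top]^\top\big).\tag{13}$$

Apply (13) with $\Theta=V_\infty U_\infty$ and $D=D_\infty$. The last term is nonnegative for every competitor and vanishes at the limit. Passing to the limit in (10) shows that (13) is an equality there. So $X_\infty$ minimizes $F$.

*Step 5 (identifying the minimizers).* By Lemma 3, $g_*=\max\{g_0,\phi_*\}$ is the unique minimizer of $\ell(g)+\frac{\lambda\nu}2(g-\phi_*)_+$, and $\ell'(g_0)=-\lambda\nu/2$. Put

$$\Theta_*=\Theta(g_*),\qquad R_*=\nabla\mathrm{CE}(\Theta_*)=-\frac\gamma{g_*}\Theta_*,\qquad D_*=\frac1\gamma R_*^\top R_* .$$

Then $\operatorname{Tr}D_*=-2\ell'(g_*)=\lambda\nu\theta_*$. Thus $D_*=\lambda\nu\theta_*\tilde\Delta_*$, where $\tilde\Delta_*$ is the matrix in (9). The corresponding $Q_*$ is positive semidefinite because its Schur complement is zero.

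For any $O$ with $O^\top O=I$, take $U'=\sqrt{g_*}\,O$ and $V'=\Theta_*O^\top/\sqrt{g_*}$. Then $V'U'=\Theta_*$ and $[U',V'^\top]Q_*=0$. Equality holds in (12), since either $g_*=\phi_*$ or $\theta_*=1$. The constant part of (13) therefore equals $\min F$.

It follows that every minimizer attains equality in (12). As $\theta_*>0$, the matrix $\tilde\Delta_*$ maximizes $\operatorname{Tr}(\tilde\Delta U_\infty^\top U_\infty)$ over $\mathcal F_r$. By (9), every sufficiently small traceless symmetric perturbation of $\tilde\Delta_*$ stays in $\mathcal F_r$. Hence $U_\infty^\top U_\infty=gI$ for some $g$. Minimizing over $V$ then shows that $g=g_*$ and $V_\infty U_\infty=\Theta_*$.

*Step 6 (conclusions).* Since $\mu_a=U\tilde m_a$, part (i) follows from (8).

For $\alpha>\nu$, we have $\mathcal E\to(1-\nu/\alpha)g_*$ and $\Gamma\to(\alpha-\nu)(g_*-\phi_*)$. Also, $g_*=\phi_*$ exactly when $\alpha\le\alpha_*$. This proves (ii).

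The identity $[U_\infty,V_\infty^\top]Q_\infty=0$ gives $U_\infty D_\infty=U_\infty R_*^\top R_*/\gamma$. Thus $D_\infty=D_*$, so $\theta\to\theta_*$ and $\operatorname{Tr}(\Delta\Sigma_P)=\theta\phi\to\theta_*g_*$. On $(\nu,\alpha_*]$, the value $g_*$ decreases strictly to $g_0$ as $\alpha$ increases, and it equals $g_0$ afterwards. Strict convexity of $\ell$ proves the rest of (iii). □

### A.5 Proof of Theorem 4

*(i)* Markov's polynomial inequality states that a polynomial of degree $S$, bounded in modulus by one on an interval of length $\Lambda$, has derivative at most $2S^2/\Lambda$ in modulus there. Thus $8S\bar\eta=p'(0)\le2S^2/\Lambda_p$, which is the first claim.

Since $p$ is a polynomial, there is $\omega>0$ such that $|p(-t)|$ exceeds one and is strictly increasing on $(\Lambda_p,\Lambda_p+\omega]$. In the model, the spectrum of $\mathcal S$ lies in $[-\Phi^-,0]$, with $\Phi^-=(\alpha-\nu)\phi$. Whenever $\Phi^-\in(\Lambda_p,\Lambda_p+\omega]$, only the eigenvalue $-\Phi^-$ is selected. In this band the dynamics is therefore the subgradient flow of

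$$\mathcal L+\tfrac{\lambda\nu}2\phi,\qquad \mathcal L=\mathrm{CE}(VU)+\tfrac\gamma2\|V\|^2\ge0.$$

Inequality (3), applied to the head, gives $\frac12\frac d{dt}\|V\|^2\le\log C-\gamma\|V\|^2$. So $V$ is bounded independently of $\lambda$. Whenever $\Phi^-=\Lambda_p$, the matrix $U$ is also bounded, and hence $\mathcal L\le M_1$ for a constant $M_1$ independent of $\lambda$.

During an excursion into the band from its lower edge, $\phi$ can therefore rise by at most $2M_1/(\lambda\nu)$. For large $\lambda$, no excursion reaches the upper edge. Consequently,

$$\mathcal E\le\frac{\Phi^-}\alpha\le\frac{\Lambda_p}\alpha+\frac{2M_1}{\lambda\nu}.$$

*(ii)* Let $T_S$ be the Chebyshev polynomial of degree $S$. For $w_0>1$, set

$$p(t)=\frac{T_S(w_0+w_1t)}{T_S(w_0)},$$

with $w_1>0$ chosen so that $p'(0)=8S\bar\eta$. All roots are real and negative, so $p$ comes from positive steps with mean $\bar\eta$. It is symmetric of width

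$$\Lambda_p=\frac{2w_0}{w_1}=\frac{w_0T_S'(w_0)}{4S\bar\eta\,T_S(w_0)}.$$

Since $T_S(1)=1$ and $T_S'(1)=S^2$, this tends to $S/(4\bar\eta)$ as $w_0\downarrow1$. Sections A.3 and A.4 apply to every symmetric schedule. □
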